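# Speed Limits in the Entropic CLT for Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a Gaussian sample is Gaussian at every sample size. This paper determines how close a central order statistic can come to that behavior when the parent distribution is chosen freely. Let $D_n$ be the relative entropy from the order statistic to its best-fitting Gaussian. For the median of an odd sample, every parent satisfies $\limsup n^4D_n\ge 1/832$, and an explicit parent attains this bound. For the other central order statistics the fastest possible rate is $n^{-3}$. For any one parent it is $n^{-2}$ at almost every quantile level. The sharp constants are found in both cases. Finally, exactly one location-scale family has $D_n=o(1/n)$ at all levels. No regularity of the parent is assumed.

## I. Introduction

Let $X_1,\dots,X_n$ be independent with a common cumulative distribution function (cdf) $F$, called the parent, and let $X_{(1)}\le\dots\le X_{(n)}$ be their order statistics. Cardone, Dytso and Rush [1], [2] showed that, under mild conditions on $F$, a central order statistic $X_{(np)}$ approaches a Gaussian in relative entropy.

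For sums, the central limit theorem (CLT) has a perfect parent, the Gaussian, for which the error vanishes identically. An order statistic can also be made exactly Gaussian at one sample size, but the parent that does this depends on $n$. This paper asks: *which fixed parent makes its order statistics become Gaussian fastest, and how fast is that?*

### A. Prior Work

The entropic CLT for sums is due to Linnik [3] and Barron [4]. Bobkov, Chistyakov and Götze [5] expanded the relative entropy in powers of $1/n$. Their expansion shows that arbitrarily high polynomial rates occur when the summands match enough Gaussian moments. Lower bounds on the entropy deficit through Hermite polynomials appear in [6].

For order statistics, [1] proves an $O(1/\sqrt n)$ bound with the classical centering and scaling. An entropic CLT for maximum likelihood estimators was recently obtained in [7]. Expansions for order statistics of a given smooth parent are treated by Reiss [8]. Chu [9] observed that the median of a Gaussian sample approaches normality rapidly.

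Choosing a parent amounts to choosing a transformation of a beta variable, so the literature on normalizing transformations is also close; see Efron [10]. Two functions used below come from it. The signed root (2) underlies the beta approximations of Peizer and Pratt [11] and Temme [12]. The integral (8) is Anscombe's parametrization [13], which removes the cubic term of the binomial log-likelihood. These works construct accurate approximations. We are not aware of an earlier converse over all parents, or of the sharp constants given here.

### B. Contributions and Outline

Section II proves three sharp speed limits: $n^{-4}$ for the median, $n^{-3}$ for other central order statistics, and $n^{-2}$ at almost every level. Section III contains the two main tools. First, fast convergence itself forces the parent to be regular at the quantile. Second, the Hermite coefficients of the error at different sample sizes are linked by a differential equation. Section IV shows that the limit superior in the median bound is necessary, and gives a bound that is uniform over parents. The remaining proofs are in the appendices.

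### C. Notation

Logarithms are natural. We write $Z$ for a standard Gaussian variable, with density $\phi$ and cdf $\Phi$. The monic Hermite polynomials are $H_j$, so that $\mathbb E[H_j(Z)^2]=j!$. Constants $C$ may change from line to line and do not depend on $n$.

With $D(\cdot\|\cdot)$ denoting relative entropy, let
$$D(V)=\inf_{G\text{ Gaussian}}D(V\|G),\tag{1}$$
where $G$ is nondegenerate. This quantity is invariant under changes of location and scale. When it is finite, $V$ has a density and finite variance, and the infimum is attained by matching the mean and variance. A lower bound on (1) applies to every centering and scaling, including those of [1].

Fix $p\in(0,1)$ and put $q=1-p$. A *central sequence at level $p$* consists of ranks $k_n=\lceil np+c_0\rceil$, where $c_0\in\mathbb R$ and $n\to\infty$ along an arithmetic progression. We set
$$D_n=D(X_{(k_n)}),\qquad \tau_n=k_n-(n+1)p.$$
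The *median case* is $p=1/2$ and $\tau_n\equiv0$; that is, $n$ is odd and $k_n=(n+1)/2$.

The map
$$x_p(u)=\operatorname{sgn}(u-p)\sqrt{2p\log\frac pu+2q\log\frac q{1-u}}\tag{2}$$
is an increasing analytic diffeomorphism from $(0,1)$ to $\mathbb R$. We call $g=F^{-1}\circ x_p^{-1}$ the *profile* of the parent. It is nondecreasing, and every continuous increasing function is a profile. If $U_{(k)}\sim\mathsf{Beta}(k,n+1-k)$ is a uniform order statistic, then
$$X_{(k_n)}\overset d=g(\xi_n),\qquad \xi_n=x_p(U_{(k_n)}).$$

Throughout, $d\in\{1,2,3,4\}$, and $d=4$ is allowed only in the median case. Let $\mathcal H_d$ be the class of measurable $h$ such that $|h(x)|\le C|x|^{d+1}e^{Cx^2}$ on $\mathbb R$ for some $C$. Define
$$h_t(z)=t^{(d+1)/2}h(z/\sqrt t),\qquad A_j(t)=\mathbb E[H_j(Z)h_t(Z)],$$
$$a(t)=\frac{2A_{d-1}(t)}{(d+1)!},\qquad b(t)=\frac{A_{d+1}(t)}{(d+1)!}.$$
For $h\in\mathcal H_d$, each $A_j(t)$ is defined and bounded for large $t$. If $h(x)=\gamma x^{d+1}$, then $a=b=\gamma$.

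## II. Main Results

### A. The Median

**Theorem 1.** *In the median case, every parent satisfies*
$$\limsup_{n\to\infty}n^4D_n\ge\frac1{832}.\tag{3}$$
*The parent defined by*
$$F^{-1}(u)=x+\frac{x^5}{624},\qquad x=\operatorname{sgn}(2u-1)\sqrt{-\log\big(4u(1-u)\big)},\tag{4}$$
*has $n^4D_n\to1/832$. If equality holds in (3), then, up to location and scale, $F^{-1}(u)=x+x^5/624+o(|x|^5)$ as $u\to1/2$.*

*Proof.* We use the results of Section III with $d=4$. We may assume $D_n=O(n^{-4})$, since otherwise (3) is trivial. By Lemma 5, after a change of location and scale the profile is $x+h(x)$ with $h\in\mathcal H_4$. Lemma 6 gives
$$n^4D_n\ge Q(n)-o(1),\qquad Q(t)=12\Big(10a(t)-\frac1{48}\Big)^2+360\,b(t)^2.$$
Lemma 7 gives $ta'=a-b$. Completing squares around $\gamma_*=1/624$, we obtain
$$Q(t)=\frac1{832}-\frac{15}{13}\,ta'(t)+1200\big(a(t)-\gamma_*\big)^2+360\big(b(t)-\gamma_*\big)^2.\tag{5}$$
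Since $a$ is bounded, the mean value theorem in the variable $\log t$ gives $t_i\to\infty$ with $t_ia'(t_i)\to0$. Hence $\limsup Q(t)\ge1/832$. By Lemma 7, replacing $t$ with the nearest sample size changes $Q$ by $o(1)$. This proves (3).

For the parent (4), Lemma 8 gives
$$n^4D_n\to12\Big(\frac3{624}\Big)^2+\frac{360}{624^2}=\frac1{832}.$$
The equality case is proved in Appendix E. ∎

For comparison, uniform and Gaussian parents have normalized profiles $x+\gamma x^3+\cdots$ with $\gamma=-1/4$ and $\gamma=(\pi-3)/12$, respectively. By Lemma 8, their medians have $D_n\sim3/(4n^2)$ and $D_n\sim(\pi-3)^2/(12n^2)$. The rapid convergence observed in [9] thus comes from a small constant, and its order is not optimal.

### B. Other Central Order Statistics

Define
$$\lambda(\tau)=\frac{45(1-pq)\tau+(q-p)(1+23pq)}{1620\,(pq)^{3/2}}.\tag{6}$$
For a central sequence, let $\lambda_-$ and $\lambda_+$ be the limits inferior and superior of $\lambda(\tau_n)$, and set
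$$C_*=\min_{\gamma\in\mathbb R}\ \max_{\lambda\in\{\lambda_-,\lambda_+\}}\big\{3(\lambda+6\gamma)^2+60\gamma^2\big\}.\tag{7}$$

**Theorem 2.** *For every central sequence,*
$$\min_F\ \limsup_{n\to\infty}n^3D_n=C_*,$$
*where the minimum is over all parents. Moreover, $C_*>0$ except in the median case.*

*Proof.* Take $d=3$ and assume $D_n=O(n^{-3})$. By Lemma 5 we may take $g=x+h$ with $h\in\mathcal H_3$. Choose $t_i\to\infty$ such that $t_ia'(t_i)\to0$ and $a(t_i)$ converges, say to $\gamma$. Lemma 7 gives $b(t_i)\to\gamma$.

If $p$ is rational, $\tau_n$ is periodic. Otherwise, $np$ modulo one follows an irrational rotation, which visits every open arc with bounded gaps. In either case there are sample sizes $n_i^\pm$ with $n_i^\pm/t_i\to1$ and $\lambda(\tau_{n_i^\pm})\to\lambda_\pm$. Along both sequences, $a$ and $b$ tend to $\gamma$ by Lemma 7. Lemma 6 now yields
$$\limsup n^3D_n\ge\max_\pm\big\{3(\lambda_\pm+6\gamma)^2+60\gamma^2\big\}\ge C_*.$$
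Conversely, let $\gamma$ minimize (7). By Lemma 8, the profile $g(x)=\int_0^x[(1+2\gamma v^3)^2+v^6]\,dv$ attains $C_*$.

Finally, suppose $C_*=0$. Then $\lambda_-=\lambda_+=0$, so $\tau_n$ converges. Hence $p$ is rational and $\tau_n$ is a constant $\tau$ with $\lambda(\tau)=0$. Write $p=i/m$, $q=j/m$ and $\tau=l/m$, where $i,j$ are coprime positive integers and $l\in\mathbb Z$. Then
$$45(m^2-ij)\,l=(i-j)(m^2+23ij).$$
Thus $e=m^2-ij=(i-j)^2+3ij$ divides $24ij(i-j)$. Since $e$ is odd and coprime to $ij$, it divides $3(i-j)$. But $e\ge3ij>3|i-j|$. Therefore $i=j$ and $l=0$, which is the median case. ∎

If $\tau_n\equiv\tau$, then $C_*=\frac{15}{14}\lambda(\tau)^2$. In particular, for the statistic $X_{(np)}$ of [1], with $np$ an integer,
$$C_*=\frac{15}{14}\cdot\frac{(1+p)^2(1-25p+p^2)^2}{1620^2\,(pq)^3}.$$
For the lower median of an even sample, this equals $5/672$.

### C. All Levels at Once

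The preceding extremal parents are tuned to one level. We now fix the parent and vary $p$, writing $D_n(p)=D(X_{(\lceil np\rceil)})$. Let $F_\star$ be the parent with quantile function
$$J(u)=\int_0^u\big(v(1-v)\big)^{-2/3}\,dv.\tag{8}$$
It has bounded support and density $(F_\star(1-F_\star))^{2/3}$.

**Theorem 3.** *Let $c(p)=\dfrac{(1-pq)^2}{972\,(pq)^2}$.*

1. *The parent $F_\star$ satisfies $n^2D_n(p)\to c(p)$ for every $p\in(0,1)$.*
2. *If $D_n(p)=o(1/n)$ for every $p\in(0,1)$, then the parent is $F_\star$ up to location and scale.*
3. *Every parent satisfies $\limsup n^2D_n(p)\ge c(p)$ for almost every $p$. Moreover, $D_n(p)=o(n^{-2})$ for at most countably many $p$.*

*Proof.* 1) Appendix A shows that the profile $g_\star$ of $F_\star$ at level $p$ satisfies $|\log g_\star'(x)|\le C(1+x^2)$ and
$$g_\star(x)=J(p)+g_\star'(0)\big(x+\gamma_px^3+O(x^4)\big),\qquad\gamma_p=-\frac{1-pq}{108\,pq}.\tag{9}$$
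Since $g_\star$ is analytic, Lemma 8 with $d=2$ gives the limit $12\gamma_p^2=c(p)$.

2) For a general parent, put $\Psi=F^{-1}\circ J^{-1}$, so that $g=\Psi\circ g_\star$ at every level. Write $s=J(p)$. Lemma 5 with $d=1$, together with (9), gives
$$\Psi(s+\delta)=\Psi(s)+B(s)\delta+o(\delta^2),\qquad B(s)>0.$$
Thus $\Psi$ is continuous and its second symmetric derivative vanishes everywhere. Such a function is affine, by Schwarz's theorem [14].

3) Let $E$ be the set of $s=J(p)$ with $D_n(p)=O(n^{-2})$. Outside $E$ there is nothing to prove. By Lemma 5 with $d=2$ and (9), $E$ is the union over $M\in\mathbb N$ of the sets $E_M$ of $s\in E$ such that
$$|\Psi(s+\delta)-\Psi(s)-B(s)\delta|\le M|\delta|^3\quad\text{for }|\delta|\le1/M.\tag{10}$$
We improve this to $o(|\delta|^3)$ almost everywhere, by an argument in the manner of Marcinkiewicz and Zygmund [15].

Applying (10) in both directions gives $|B(s)-B(s')|\le2M|s-s'|^2$ for $s,s'\in E_M$ within distance $1/M$. Almost every $s\in E_M$ is a density point of the closure of $E_M$. Fix such an $s$ and an integer $L\ge1$. For small $\delta$, there is a chain $s=s_0,\dots,s_L=s+\delta$ with $s_0,\dots,s_{L-1}\in E_M$ and steps of length at most $2|\delta|/L$. For $i<L$ we have $|B(s_i)-B(s)|\le8M\delta^2/L$. Summing (10) along the chain gives
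$$|\Psi(s+\delta)-\Psi(s)-B(s)\delta|\le24M|\delta|^3/L.$$
Since $L$ is arbitrary, the left side is $o(|\delta|^3)$. By (9), the function $h\in\mathcal H_2$ of Lemma 5 is then $\gamma_px^3+o(|x|^3)$. Dominated convergence gives $b(n)\to\gamma_p$, and Lemma 6 gives $\liminf n^2D_n(p)\ge c(p)$. Since $J^{-1}$ preserves null sets, the first claim follows.

If $D_n(p)=o(n^{-2})$, then $h(x)=o(|x|^3)$ by Lemma 5. Inverting (9) and using $\gamma_p<0$, we get
$$\Psi(s+\delta)=\Psi(s)+B(s)\delta+\tilde B(s)\delta^3+o(|\delta|^3),\qquad\tilde B(s)>0.$$
Hence there is $r(s)>0$ such that $\Psi(s)+\Psi(s')-2\Psi(\frac{s+s'}2)$ has the sign of $s'-s$ whenever $0<|s'-s|<r(s)$. This expression is symmetric in $s$ and $s'$. Two distinct points of this kind must therefore satisfy $|s-s'|\ge\min\{r(s),r(s')\}$, so there are only countably many. ∎

## III. Ancillary Results

Fix a central sequence and an exponent $d$, and put $\varepsilon_n=n^{-d/2}$. Let $\lambda_n=0$ if $d\le2$, $\lambda_n=\lambda(\tau_n)$ if $d=3$, and $\lambda_n=-1/48$ if $d=4$. All statements concern sufficiently large $n$ and $t$.

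### A. Density of the Signed Root

The first lemma is an expansion of the classical type [11], [12], with the tail control that we need. It is proved in Appendix A.

**Lemma 4.** *There are $m_n=O(1/n)$ and $s_n=n^{-1/2}(1+O(1/n))$ such that $Y_n=(\xi_n-m_n)/s_n$ has density $\phi(y)(1+\varepsilon_nr_n(y))$, where*
$$r_n(y)=\lambda_n(y^d-\mathbb E[Z^d])+o(1)\quad\text{uniformly for }|y|\le\log n.$$
*For all $y$, we have $|r_n(y)|\le Ce^{y^2/8}$ and $|\log(1+\varepsilon_nr_n(y))|\le C(1+y^2)$. In the median case, $m_n=0$.*

### B. Fast Convergence Forces Regularity

The next lemma is what allows the theorems to cover arbitrary parents. It is proved in Appendix B.

**Lemma 5.** *If $D_n=O(n^{-d})$, then*
$$g(x)=g(0)+B\,(x+h(x))$$
*for some $B>0$ and $h\in\mathcal H_d$. If $d\le2$ and $D_n=o(n^{-d})$, then also $h(x)=o(|x|^{d+1})$ as $x\to0$.*

### C. Lower Bound on the Relative Entropy

Define
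$$\begin{aligned}Q_2(\lambda,a,b)&=12b^2,\\ Q_3(\lambda,a,b)&=3(\lambda+6a)^2+60b^2,\\ Q_4(\lambda,a,b)&=12(\lambda+10a)^2+360b^2.\end{aligned}$$
The following bound, proved in Appendix C, requires no derivative of $h$.

**Lemma 6.** *Let $d\ge2$ and $g=x+h$ with $h\in\mathcal H_d$. Put*
$$c_{j,n}=\lambda_n\mathbb E[Z^dH_j(Z)]+jA_{j-1}(n).$$
*For each fixed $K\ge3$,*
$$n^dD_n\ge\sum_{j=3}^K\frac{c_{j,n}^2}{2\,j!}-o(1).\tag{11}$$
*In particular, $n^dD_n\ge Q_d(\lambda_n,a(n),b(n))-o(1)$.*

### D. Relation Between Sample Sizes

At a single sample size, suitable values of $a$ and $b$ make $Q_d$ vanish. The next identity restricts how these values can evolve with $n$.

**Lemma 7.** *If $h\in\mathcal H_d$, then*
$$tA_j'(t)=\frac{d+1-j}2A_j(t)-\frac12A_{j+2}(t).$$
*In particular, $ta'=a-b$, and each $A_j$ has bounded first and second derivatives with respect to $\log t$.*

*Proof.* We have $A_j(t)=t^{(d+2)/2}\int h(x)\,(H_j\phi)(\sqrt t\,x)\,dx$. The growth bound on $h$ permits differentiation under the integral. Now use $z(H_j\phi)'(z)=-\big(H_{j+2}(z)+(j+1)H_j(z)\big)\phi(z)$. ∎

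### E. Matching Upper Bound

The last lemma is proved in Appendix D.

**Lemma 8.** *Let $d\ge2$. Let $g=x+h$ be continuously differentiable, with $g(0)=0$, $g'>0$ and $|\log g'(x)|\le C(1+x^2)$. Suppose that, along a subsequence,*
$$\sup_{|z|\le2\log n}|h_n'(z)-w'(z)|\le n^{-1/4},$$
*where $w$ is a polynomial with $w(0)=0$. Put $P_n(z)=\lambda_n(z^d-\mathbb E[Z^d])+zw(z)-w'(z)$. Along that subsequence,*
$$n^dD_n\le\sum_{j\ge3}\frac{\big(\mathbb E[P_n(Z)H_j(Z)]\big)^2}{2\,j!}+o(1).\tag{12}$$
*In particular, if such a $g$ has $h'(x)=(d+1)\gamma x^d+O(|x|^{d+1})$ near zero, then $n^dD_n=Q_d(\lambda_n,\gamma,\gamma)+o(1)$ along the whole sequence.*

## IV. Discussion and Conclusion

Unlike sums, central order statistics cannot approach the Gaussian at an arbitrarily high polynomial rate. One may ask whether the limit superior in Theorem 1 is needed, and whether the obstruction is specific to relative entropy. Appendix F answers both questions as follows. Let
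$$\kappa_n=\inf_{G\text{ Gaussian}}\ \sup_x\big|\mathbb P(X_{((n+1)/2)}\le x)-\mathbb P(G\le x)\big|.$$

**Proposition 9.** *Consider the medians of odd samples.*

1. *There is a parent with $\liminf n^4D_n=0$.*
2. *There are absolute constants $c>0$ and $n_0$ such that, for every parent and every odd $n\ge n_0$,*
$$\kappa_n+\kappa_{2n+1}\ge\frac c{n^2}\qquad\text{and}\qquad D_n+D_{2n+1}\ge\frac{c^2}{n^4}.$$

Thus a parent can beat the bound along a sparse sequence. However, even a parent chosen with knowledge of $n$ cannot beat its order at both $n$ and $2n+1$.

Our results do not cover the average of the two middle observations of an even sample. That statistic is not represented by a profile evaluated at one beta variable, so Lemma 5 does not apply. We also leave open the best constant in Kolmogorov distance.

## Appendix A: Proof of Lemma 4 and of (9)

Regard $u$ as a function of $x=x_p(u)$, and set
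$$\theta=\log\frac{uq}{(1-u)p},\qquad v=\frac{u-p}{\sqrt{pq}},\qquad\rho=\frac{q-p}{\sqrt{pq}}.$$
Differentiating (2) gives $\theta'=x/(u-p)$, which is comparable to $1+|x|$. The law of $U_{(k_n)}$ is proportional to $u^{k_n}(1-u)^{n+1-k_n}\,d\theta$. Hence the density of $\xi_n$ is proportional to
$$\exp\Big(-\frac{n+1}2x^2+\ell(x)\Big),\qquad\ell=\tau_n\theta+\log\theta',\qquad|\ell(x)|\le C(1+x^2).\tag{13}$$

Since $u'=u(1-u)\theta'$ and $u(1-u)=pq(1+\rho v-v^2)$, we have $vv'=x(1+\rho v-v^2)$. Comparing coefficients gives
$$\begin{aligned}v&=x+\frac\rho3x^2+\frac{\rho^2-9}{36}x^3-\frac{\rho^3+27\rho}{270}x^4+O(x^5),\\ \log\frac xv&=-\frac\rho3x+\frac{\rho^2+9}{36}x^2+\frac{\rho^3+27\rho}{1620}x^3+O(x^4),\\ \sqrt{pq}\,\theta&=x-\frac\rho6x^2+\frac{\rho^2+3}{36}x^3+O(x^4).\end{aligned}$$
As $\rho^2=1/(pq)-4$, the cubic coefficient of $\ell$ is $\lambda(\tau_n)$. In the median case $v^2=1-e^{-x^2}$, so
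$$\ell(x)=\ell(0)+\frac{x^2}4-\frac{x^4}{48}+O(x^6).$$

Write $\ell=\ell_0+\ell_1x+\ell_2x^2+R_n(x)$, where the $\ell_i$ are Taylor coefficients. They are bounded in $n$. The expansions above and (13) give, on all of $\mathbb R$,
$$|R_n(x)|\le Cx^2,\qquad|R_n(x)-\lambda_nx^d|\le C|x|^{d+1}.$$
Choose $s_n^{-2}=n+1-2\ell_2$ and $m_n=\ell_1s_n^2$. The density of $Y_n$ is then $\phi\,e^{S_n}/\mathbb E[e^{S_n(Z)}]$, where $S_n(y)=R_n(m_n+s_ny)$ satisfies
$$|S_n(y)|\le\frac{C(1+y^2)}n,\qquad|S_n(y)-\varepsilon_n\lambda_ny^d|\le\frac{C\varepsilon_n(1+|y|)^{d+1}}{\sqrt n}.$$
The inequality $|e^S-1|\le|S|e^{|S|}$ and dominated convergence give $\mathbb E[e^{S_n(Z)}]=1+\varepsilon_n\lambda_n\mathbb E[Z^d]+o(\varepsilon_n)$. All claims of Lemma 4 follow from these bounds.

For (9), note that $g_\star'=(u(1-u))^{1/3}\theta'$. The bound on $\log g_\star'$ follows from $|\log(u(1-u))|\le C(1+|\theta|)$. Moreover,
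$$\log\frac{g_\star'(x)}{g_\star'(0)}=\frac13\log(1+\rho v-v^2)+\log\frac xv=-\frac{\rho^2+3}{36}x^2+O(|x|^3).$$
Exponentiating and integrating proves (9). ∎

## Appendix B: Proof of Lemma 5

Since $g$ is nondecreasing,
$$\mathbb P(g(\xi_n)<g(x))\le\mathbb P(\xi_n\le x)\le\mathbb P(g(\xi_n)\le g(x)).$$
Consequently, if $g(\xi_n)$ is within Kolmogorov distance $\kappa$ of $\mathcal N(\mu,\sigma^2)$, then
$$\sup_x\Big|\Phi\Big(\frac{g(x)-\mu}\sigma\Big)-\mathbb P(\xi_n\le x)\Big|\le\kappa.\tag{14}$$
Let $\mu_n$ and $\sigma_n^2$ be the mean and variance of $g(\xi_n)$. Pinsker's inequality and Lemma 4 give
$$\Big|\Phi\Big(\frac{g(x)-\mu_n}{\sigma_n}\Big)-\Phi\Big(\frac{x-m_n}{s_n}\Big)\Big|\le\eta_n:=\sqrt{D_n/2}+\varepsilon_n\mathbb E|r_n(Z)|.$$
Here $\eta_n=O(\varepsilon_n)$. Under the second hypothesis of the lemma, $\lambda_n=0$ and hence $\eta_n=o(\varepsilon_n)$.

For $|x|\le n^{-1/2}$, the second argument of $\Phi$ lies in $[-2,2]$. Inverting $\Phi$ and subtracting the estimate at $x=0$, we obtain
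$$\Big|g(x)-g(0)-\frac{\sigma_n}{s_n}x\Big|\le C\,\frac{\sigma_n}{s_n}\,\frac{\eta_n}{\sqrt n}.$$

We now compare successive scales, as in Campanato's method [16]. Let $n_j$ be the largest sample size not exceeding $4^j$, so that $n_j\sim4^j$. With $B_j=\sigma_{n_j}/s_{n_j}$ and $\omega_j=C\eta_{n_j}$,
$$|g(x)-g(0)-B_jx|\le B_j2^{-j}\omega_j\quad\text{for }|x|\le2^{-j}.$$
Using this for $j$ and $j+1$ at $x=2^{-j-1}$ gives
$$|B_{j+1}-B_j|\le2B_j\omega_j+B_{j+1}\omega_{j+1}.$$
Hence $|\log(B_{j+1}/B_j)|\le C(\omega_j+\omega_{j+1})$. Since $\omega_j=O(2^{-jd})$, the $B_j$ converge to some $B\in(0,\infty)$, with $|B_j-B|\le C\sum_{i\ge j}\omega_i$. Therefore
$$|g(x)-g(0)-Bx|\le C|x|\sum_{i\ge j}\omega_i\quad\text{for }2^{-j-1}\le|x|\le2^{-j}.$$
This is $O(|x|^{d+1})$, and it is $o(|x|^{d+1})$ under the second hypothesis.

For the global bound, fix one $n$ with $D_n<\infty$. For $x\ge0$, monotonicity gives
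$$(g(x)-g(0))^2\,\mathbb P(\xi_n\ge x)\le\mathbb E[(g(\xi_n)-g(0))^2]<\infty.$$
By (13), $\mathbb P(\xi_n\ge x)\ge C^{-1}e^{-Cx^2}$. The same argument applies for $x\le0$. Thus $|g(x)|\le Ce^{Cx^2}$, and $h\in\mathcal H_d$. ∎

## Appendix C: Proof of Lemma 6

For real $\alpha_n,\beta_n$, define
$$w_n(y)=\frac{h_n\big(\sqrt n\,(m_n+s_ny)\big)}{\sqrt n\,s_n},\qquad T_n(y)=\frac{y+\varepsilon_nw_n(y)-\varepsilon_n\alpha_n}{1+\varepsilon_n\beta_n}.\tag{15}$$
Then $Y_n+\varepsilon_nw_n(Y_n)=(g(\xi_n)-m_n)/s_n$. Since
$$|w_n(y)|\le C(1+|y|)^{d+1}e^{Cy^2/n},$$
Lemma 4 shows that this variable has mean $O(\varepsilon_n)$ and variance $1+O(\varepsilon_n)$. We can therefore choose bounded $\alpha_n,\beta_n$ such that $W_n=T_n(Y_n)$ has mean zero and variance one. Then $D_n=D(W_n\|Z)$.

For a fixed smooth, compactly supported $\psi$, Taylor's theorem and Lemma 4 give
$$\mathbb E[\psi(W_n)]=\mathbb E[\psi(Z)]+\varepsilon_nL_n(\psi)+o(\varepsilon_n),\tag{16}$$
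where
$$L_n(\psi)=\lambda_n\operatorname{Cov}(Z^d,\psi(Z))+\mathbb E\big[\psi'(Z)\big(h_n(Z)-\alpha_n-\beta_nZ\big)\big].$$
The Taylor remainder is $O(\varepsilon_n^2)$, because $\psi''$ and the second moments of $Y_n$ and $w_n(Y_n)$ are bounded. To replace $w_n$ with $h_n$ in (16), substitute $z=\sqrt n(m_n+s_ny)$ in $\int\psi'\phi\,w_n$. This moves the shift and dilation onto the smooth function $\psi'\phi$. The error is $o(1)$, since $\sqrt n\,m_n\to0$, $\sqrt n\,s_n\to1$, and the $h_n$ are uniformly bounded on compact sets.

The formula for $L_n$ also makes sense for polynomials. Since $H_j'=jH_{j-1}$, we have $L_n(H_j)=c_{j,n}$ for $j\ge3$. Let $\chi$ be smooth, compactly supported and equal to one on $[-1,1]$, and put
$$\psi_{n,M}(z)=\chi(z/M)\sum_{j=3}^K\frac{c_{j,n}}{j!}H_j(z).$$
The coefficients are bounded, so (16) applies to $\psi_{n,M}$ for fixed $M$.

The Donsker–Varadhan inequality states that $D(W\|Z)\ge\mathbb E[\varphi(W)]-\log\mathbb E[e^{\varphi(Z)}]$ for bounded measurable $\varphi$. Taking $\varphi=\varepsilon_n\psi_{n,M}$ gives
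$$n^dD_n\ge L_n(\psi_{n,M})-\tfrac12\operatorname{Var}(\psi_{n,M}(Z))-o(1).$$
As $M\to\infty$, the difference of the first two terms tends to $\sum_{j=3}^Kc_{j,n}^2/(2\,j!)$. The convergence is uniform in large $n$, because $|h_n(z)|\le Ce^{z^2/8}$. This proves (11).

For the last claim, keep only the following terms:

- for $d=2$: $c_{4,n}=24b(n)$;
- for $d=3$: $c_{3,n}=6(\lambda_n+6a(n))$ and $c_{5,n}=120b(n)$;
- for $d=4$: $c_{4,n}=24(\lambda_n+10a(n))$ and $c_{6,n}=720b(n)$. ∎

## Appendix D: Proof of Lemma 8

Use (15), now taking $\alpha_n$ and $\beta_n$ to be the coefficients of $H_1$ and $H_2$ in $P_n$. Gaussian integration by parts gives $\mathbb E[P_n(Z)]=0$. Thus $\tilde P_n=P_n-\alpha_nH_1-\beta_nH_2$ has only Hermite components of degree at least three. A change of variables gives
$$D_n\le D(T_n(Y_n)\|Z)=\mathbb E[\Lambda_n(Y_n)],$$
where
$$\Lambda_n(y)=\log(1+\varepsilon_nr_n(y))+\frac{T_n(y)^2-y^2}2-\log T_n'(y).$$

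On $I_n=[-\log n,\log n]$, both $w_n-w$ and $w_n'-w'$ are $O(n^{-1/5})$. By Lemma 4, uniformly on $I_n$,
$$\Lambda_n=\varepsilon_n\big(\tilde P_n+o(1)\big).$$
The bound on $\log g'$ implies $|g(x)|\le Ce^{Cx^2}$, and hence $|\Lambda_n(y)|\le Cn\,e^{y^2/8}$ everywhere. The density of $Y_n$ is at most $Ce^{-3y^2/8}$. The complement of $I_n$ therefore contributes $o(\varepsilon_n^2)$ to $\mathbb E[\Lambda_n(Y_n)]$.

Next, $T_n(I_n)$ contains $[-\frac12\log n,\frac12\log n]$, so
$$\mathbb E\big[(e^{-\Lambda_n(Y_n)}-1)1_{\{Y_n\in I_n\}}\big]=\mathbb P(Z\in T_n(I_n))-\mathbb P(Y_n\in I_n)=o(\varepsilon_n^2).$$
Adding this quantity and using $\Lambda+e^{-\Lambda}-1=\Lambda^2/2+O(|\Lambda|^3)$ on $I_n$, we obtain
$$\mathbb E[\Lambda_n(Y_n)]=\tfrac12\varepsilon_n^2\,\mathbb E[\tilde P_n(Z)^2]+o(\varepsilon_n^2).$$
This proves (12).

For the last claim, the hypothesis holds with $w(z)=\gamma z^{d+1}$. Integration by parts gives
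$$\mathbb E[P_n(Z)H_j(Z)]=\lambda_n\mathbb E[Z^dH_j(Z)]+j\gamma\,\mathbb E[Z^{d+1}H_{j-1}(Z)].$$
For $j\ge3$, this vanishes unless $j\in\{d,d+2\}$, so the sum in (12) equals $Q_d(\lambda_n,\gamma,\gamma)$. Also $h\in\mathcal H_d$, and $a(n),b(n)\to\gamma$ by dominated convergence. Lemma 6 gives the reverse inequality. ∎

## Appendix E: Equality in Theorem 1

Suppose that equality holds in (3), and normalize $g=x+h$ as before.

***Convergence of the Hermite coefficients.*** Let a dot denote differentiation in $\log t$. Since $Q(t)\le1/832+o(1)$, (5) gives
$$\tfrac{15}{13}\,\dot a\ge1200(a-\gamma_*)^2-o(1).$$
Fix $\eta>0$. For large $t$, we have $\dot a\ge\eta^2$ whenever $|a-\gamma_*|\ge\eta$. If $a\ge\gamma_*+\eta$ at such a time, then $a$ grows without bound, which is impossible. Also, $a$ eventually reaches $[\gamma_*-\eta,\infty)$ and cannot leave it. Thus $a\to\gamma_*$. Since $\ddot a$ is bounded, $\dot a\to0$, and so $b\to\gamma_*$.

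The terms $j=4,6$ in (11) now account for the whole limit $1/832$. Hence $c_{j,n}\to0$ for all other $j\ge3$. Altogether,
$$A_j(n)\to\gamma_*\mathbb E[Z^5H_j(Z)]\quad\text{for every }j\ge2.\tag{17}$$

***Locally uniform convergence.*** Use $T_n$ from Appendix C. It is strictly increasing, since $Y_n$ has a positive density and $W_n$ has no atoms. For $y<y'$ in a fixed compact interval, put
$$\pi=\mathbb P(y<Y_n\le y'),\qquad\pi'=\Phi(T_n(y'))-\Phi(T_n(y)).$$
These are the probabilities of one interval under the laws of $W_n$ and $Z$. Relative entropy dominates squared Hellinger distance, so $(\sqrt\pi-\sqrt{\pi'})^2\le D_n\le C\varepsilon_n^2$. It follows that
$$|\pi-\pi'|\le C\varepsilon_n\sqrt{y'-y}+C\varepsilon_n^2.$$
By Lemma 4, $\pi=\Phi(y')-\Phi(y)+O(\varepsilon_n(y'-y))$. By (15),
$$\Phi(T_n(y))-\Phi(y)=\varepsilon_n\phi(y)\big(w_n(y)-\alpha_n-\beta_ny\big)+O(\varepsilon_n^2).$$
Combining these estimates gives $|w_n(y')-w_n(y)|\le C(\sqrt{y'-y}+\varepsilon_n)$. The same bound holds for $h_n$.

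By the Arzelà–Ascoli argument, every subsequence of $(h_n)$ has a further subsequence converging locally uniformly to a continuous $h_\infty$ with $|h_\infty(z)|\le C|z|^5$. By dominated convergence, (17) and completeness of the Hermite polynomials, $h_\infty(z)-\gamma_*z^5$ is affine. It is also $O(|z|^5)$ at zero, so it vanishes. Hence $h_n(z)\to\gamma_*z^5$ locally uniformly. Choosing $n\sim x^{-2}$ and $z=\sqrt n\,x$ gives $h(x)/x^5\to\gamma_*$ as $x\to0$. ∎

## Appendix F: Proof of Proposition 9

1) Choose odd $n_j\to\infty$ with $n_1$ large and $2n_{j+1}^{-1/4}<1/n_j$. Let $\chi_j$ be smooth even cutoffs with values in $[0,1]$, equal to one for $2/n_j\le|x|\le n_j^{-1/4}$ and supported in $1/n_j\le|x|\le2n_j^{-1/4}$. They can be chosen with $|x\chi_j'(x)|\le C$, and their supports are disjoint. Set
$$g(x)=x+h(x),\qquad h(x)=\sum_j\frac{x^3\chi_j(x)}{48\,n_j}.$$
Then $g$ is continuously differentiable and $1/2\le g'\le2$.

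Take $d=4$ and $n=n_j$. We have $h_n'(z)=z^2/16$ for $2/\sqrt n\le|z|\le n^{1/4}$, and $h_n'(z)=O(1/n)$ for smaller $|z|$. Lemma 8 therefore applies with $w(z)=z^3/48$. The resulting polynomial is $P_n(z)=(1-z^2)/16$, so (12) gives $n_j^4D_{n_j}\to0$.

2) If the first inequality fails for every choice of $c$ and $n_0$, there are odd $n_i\to\infty$ and profiles $g_i$ for which $\kappa_{n_i}+\kappa_{2n_i+1}=o(n_i^{-2})$. Lemma 4, which does not involve the parent, gives
$$\mathbb P(Y_n\le y)=\Phi(y)+\frac{(y^3+3y)\phi(y)}{48n^2}+o(n^{-2})$$
uniformly in $y$. Let $n$ be either $n_i$ or $2n_i+1$. By (14), there are $\mu$ and $\sigma>0$, depending on $i$ and $n$, such that
$$\frac{g_i(s_ny)-\mu}\sigma=y+\frac{y^3+3y}{48n^2}+o(n^{-2})$$
uniformly on compact sets. For $x=s_ny$ with $y\in[1/2,2]$, it follows that
$$\frac{g_i(2x)-g_i(0)}{g_i(x)-g_i(0)}=2+\frac{y^2}{8n^2}+o(n^{-2}).$$

Take $x=n_i^{-1/2}$. For $n=n_i$ we have $y\to1$, and the right side is $2+(\frac18+o(1))n_i^{-2}$. For $n=2n_i+1$ we have $y^2\to2$, and it is $2+(\frac1{16}+o(1))n_i^{-2}$. The left side is the same in both cases, a contradiction.

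The second inequality follows from the first and Pinsker's inequality, which gives $D_n\ge2\kappa_n^2$. ∎

## References

[1] M. Cardone, A. Dytso, and C. Rush, "Entropic CLT for order statistics," arXiv:2205.04621, 2022.

[2] M. Cardone, A. Dytso, and C. Rush, "Entropic central limit theorem for order statistics," *IEEE Trans. Inf. Theory*, vol. 69, no. 4, pp. 2193–2205, 2023.

[3] Yu. V. Linnik, "An information-theoretic proof of the central limit theorem with Lindeberg conditions," *Theory Probab. Appl.*, vol. 4, 1959.

[4] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, 1986.

[5] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, 2013.

[6] S. Brazitikos, M. Rapaport, and T. Tkocz, "Hermite-Fisher bounds and stability for min-entropy power inequalities," arXiv:2609.22065, 2026.

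[7] L. P. Barnes and A. Dytso, "Sub-Gaussian concentration and entropic normality of the maximum likelihood estimator," arXiv:2605.07107, 2026.

[8] R.-D. Reiss, *Approximate Distributions of Order Statistics*. Springer, 1989.

[9] J. T. Chu, "On the distribution of the sample median," *Ann. Math. Statist.*, vol. 26, pp. 112–116, 1955.

[10] B. Efron, "Transformation theory: How normal is a family of distributions?" *Ann. Statist.*, vol. 10, 1982.

[11] D. B. Peizer and J. W. Pratt, "A normal approximation for binomial, F, beta, and other common, related tail probabilities, I," *J. Amer. Statist. Assoc.*, vol. 63, 1968.

[12] N. M. Temme, "Asymptotic inversion of the incomplete beta function," *J. Comput. Appl. Math.*, vol. 41, 1992.

[13] F. J. Anscombe, "Normal likelihood functions," *Ann. Inst. Statist. Math.*, vol. 16, 1964.

[14] A. Zygmund, *Trigonometric Series*, 2nd ed., vol. I. Cambridge University Press, 1959.

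[15] J. Marcinkiewicz and A. Zygmund, "On the differentiability of functions and summability of trigonometrical series," *Fund. Math.*, vol. 26, 1936.

[16] S. Campanato, "Proprietà di una famiglia di spazi funzionali," *Ann. Scuola Norm. Sup. Pisa*, vol. 18, 1964.
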